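# On the role of constraint signs in penalty-based algorithms for global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies constrained global optimization with continuous data when each iterate is computed from finitely many function values. The usual penalty functions keep the size of an equality residual and discard its sign. We consider randomized algorithms whose constraint violation tends to zero on every feasible problem. We prove that any such algorithm that ignores this sign accumulates, with probability one, at *every* feasible point of a Baire-generic continuous problem. If the algorithm only compares constraint values, the same holds for generic 1-Lipschitz constraints. In contrast, a smoothed penalty algorithm that replaces each constraint by its least value at nearby sample points converges to the global minimizers, whatever the inner budgets. It does so on generic feasible problems of both classes, and whenever a global minimizer is quasinormal. In general, its limiting objective values are bounded by a number defined through open covers. In dimension at least two, and when the feasible points interior to the box are dense in the feasible set, this bound is exact: none of the algorithms considered guarantees a smaller value on all nearby problems with the same sign pattern up to a change of variables. This identifies the weakest constraint qualification for such guarantees.

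**Keywords** Global optimization · Penalty function · Constraint qualification · Black-box algorithms · Baire category

## 1 Introduction

This paper is concerned with the guarantees available in constrained global optimization when the functions can only be evaluated. We consider the problem

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,p, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box with nonempty interior and all functions are continuous. An equality $h=0$ is written as the pair $h\le0$, $-h\le0$, without relaxation.

When there are only bounds, dense sampling is sufficient for convergence, and it is also necessary [1–3]. General constraints are usually handled through a sequence of bound constrained subproblems, built from an augmented Lagrangian [4], an exact penalty [5] or a smoothed penalty [6]. Other methods rank points by objective value and constraint violation [7,8].

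Rocha, Costa and Fernandes [6] obtain convergence to an $\varepsilon$-global minimizer for continuous data, with no constraint qualification. They assume that each subproblem is solved to a prescribed accuracy, and their analysis of the inner solver concerns the limit of infinitely many iterations. An implementation must leave the inner cycle after finitely many evaluations. We ask what can then be guaranteed.

Call an algorithm *admissible* if its constraint violation tends to zero on every feasible problem. The contribution has three parts.

(i) *The sizes of the residuals are not enough.* On a generic continuous problem, an admissible algorithm that ignores the sign of one equality residual accumulates at every feasible point, including the worst (Theorem 3). This holds for any inner solver, stopping rule and parameter update. For algorithms based on comparisons, it also holds for generic 1-Lipschitz constraints.

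(ii) *The signs repair the method.* After one change to the penalty of [6], the limiting objective values are at most a number $f^\sharp$ that depends on the constraints only through their signs (Theorem 2). This number is the optimal value for generic problems and under quasinormality.

(iii) *Nothing does better.* For $n\ge2$, and when the feasible points interior to $\Omega$ are dense in the feasible set, no admissible algorithm improves on $f^\sharp$ over all nearby problems with the same sign pattern up to a change of variables (Theorem 4). For algorithms based on comparisons, $C^\infty$ constraints suffice to show this. We also obtain the exact value for algorithms that see only the total violation (Theorem 5).

Several ideas come from earlier work. Sign conditions of Miranda type give convergent upper bounds in branch-and-bound under linear independence of the constraint gradients [9]. Franek and Krčál [10] characterize zeros that survive uniform perturbations. Both works use explicit descriptions of the functions. Fort [11] introduced essential fixed points and the genericity argument used in Property 4, and Tuy [12] proposed disregarding isolated feasible points. Resisting oracles exclude guarantees for a fixed budget [2,13]. Our lower bounds concern the infinite run on one problem, in the spirit of Gold's diagonal argument [14] and Bakushinskii's theorem on regularization with an unknown noise level [15].

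Section 2 presents the modified algorithm and its convergence. The lower bounds are proved in Section 3, the classes of algorithms are compared in Section 4, and Section 5 contains the conclusions.

## 2 Penalty Method

The objective $f$ is fixed throughout. So is the *format* of the constraints, that is, the list of pairs that represent equalities. Let $\mathscr C$ be the Banach space of continuous $g:\Omega\to\mathbb R^p$ in this format, with norm $\max_{i,x}|g_i(x)|$. Let $\mathscr L\subset\mathscr C$ be the closed subset of maps with 1-Lipschitz components. Whenever we construct a function for one member of a pair, its negative is used for the other.

The feasible set is $\mathscr F=\mathscr F(g)$. When it is nonempty, $f^*$ and $f^{\max}$ are the minimum and maximum of $f$ on it. We write $B(x,r)$ for a closed Euclidean ball, $\omega_f,\omega_g$ for moduli of continuity, $s^+=\max\{s,0\}$, and

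$$S_t=\{x\in\Omega:f(x)\le t\}.$$

Signs take values in $\{-1,0,1\}$ and are applied componentwise. A property is *generic* if it holds on a residual set, the complement of a meager set.

We use the penalty of [6], namely $P(s)=1+\tanh s$ for $s\le0$ and $P(s)=1+\sinh s$ for $s>0$. It is positive and increasing, and $P(0)=1$.

### 2.1 The covering value

**Definition 1** (Covering value) Relatively open sets $O_1,\dots,O_p\subset\Omega$ form a *$\delta$-cover* of a compact set $Z\subset\Omega$ if $Z\subset\bigcup_iO_i$ and every $x\in\Omega$ has a *witness* $y\in\Omega$ with

$$\|y-x\|\le\delta,\qquad g_i(y)>0\ \text{ for all $i$ such that }x\in O_i .$$

The set $Z$ is *removable* if it has a $\delta$-cover for every $\delta>0$. A feasible point $x^*$ is *essential* if no set $B(x^*,r)\cap\Omega$ with $r>0$ is removable. The *covering value* of a feasible problem is

$$f^\sharp=\sup\{t<f^{\max}:S_t\text{ is removable}\}. \tag{2}$$

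One may think of $O_i$ as a slightly displaced version of $\{g_i>0\}$. Several displaced sets may overlap only near a point where the corresponding constraints are violated together. In particular, the two sets that belong to an equality never overlap. Compact subsets of removable sets are removable.

**Property 1** We have $f^*\le f^\sharp\le f^{\max}$, and $f^\sharp=f^*$ if some global minimizer is essential. If $p=1$, then $f^\sharp=\inf_{\operatorname{int}\mathscr F}f$ when $\mathscr F$ has interior points, and $f^\sharp=f^{\max}$ otherwise.

*Proof* For $t<f^*$, the sets $\{g_i>0\}$ cover $S_t$ and each point is its own witness. For $t>f^*$, the set $S_t$ contains a relative neighborhood of every global minimizer. This proves the first two claims. For $p=1$, a compact set is removable exactly when it lies in the closure of $\{g_1>0\}$, which gives the last claim. □

Let $g$ be differentiable at $x^*\in\mathscr F$. The point $x^*$ is *quasinormal* [16,17] if no nonzero $\lambda\ge0$ has both of the following properties:

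- $-\sum_i\lambda_i\nabla g_i(x^*)$ lies in the normal cone of $\Omega$ at $x^*$;
- $x^*$ is a limit of points of $\Omega$ that violate every constraint with $\lambda_i>0$.

This condition holds for affine constraints and under the Mangasarian–Fromovitz condition [17].

**Property 2** A quasinormal point is essential.

*Proof* Let $\mathscr J$ be the family of nonempty index sets $J$ such that $x^*$ is a limit of points violating all constraints in $J$. These constraints vanish at $x^*$. Let $\Pi$ be the projection onto the tangent cone of $\Omega$ at $x^*$. By compactness, there is $c>0$ such that $\|\Pi(-\sum_i\lambda_i\nabla g_i(x^*))\|\ge c$ for every probability vector $\lambda$ whose support is in $\mathscr J$.

Take $r$ so small that $\Omega$ agrees with its translated tangent cone in $B(x^*,2r)$, and that the constraints violated at any infeasible point of this ball form a member of $\mathscr J$. Suppose that $Z=B(x^*,r)\cap\Omega$ has a $\delta$-cover with $\delta\le r$. Let $\lambda_i(x)$ be a partition of unity on $Z$ subordinate to it, and put

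$$v(x)=\sum_i\lambda_i(x)\nabla g_i(x^*),\qquad w(x)=\Pi(-v(x)).$$

A witness of $x$ shows that the support of $\lambda(x)$ is in $\mathscr J$, so $\|w(x)\|\ge c$. By Brouwer's theorem, some $x\in Z$ satisfies $x=x^*+rw(x)/\|w(x)\|$. Since $v^Tw=-\|w\|^2$, we get $v(x)^T(x-x^*)\le-cr$. For a witness $y$ of this point,

$$0<\sum_i\lambda_i(x)g_i(y)=v(x)^T(y-x^*)+o(r)\le-cr+\delta\max_i\|\nabla g_i(x^*)\|+o(r).$$

This is impossible when $r$ and $\delta/r$ are small. □

Call $x^*\in\mathscr F$ *stable* if, for each $r>0$, every $\tilde g\in\mathscr C$ close enough to $g$ has a feasible point in $B(x^*,r)$.

**Property 3** A stable point is essential.

*Proof* Suppose that $Z=B(x^*,r)\cap\Omega$ has a $\delta$-cover. Choose $\lambda\in(0,\delta]$ such that, for each $x\in Z$, some $O_i$ contains $B(x,\lambda)\cap\Omega$. Take a finite partition of unity $w_j$ on $\Omega$, with $w_j$ supported in $B(x_j,\lambda)$ for some $x_j\in\Omega$. Let $y_j$ be a witness of $x_j$.

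The map $\tilde g=\sum_jw_j\,g(y_j)$ belongs to $\mathscr C$ and is within $\omega_g(2\delta)$ of $g$. At each $x\in Z$, all points $x_j$ with $w_j(x)>0$ lie in one set $O_i$, so $\tilde g_i(x)>0$. If $Z$ is removable, letting $\delta\to0$ contradicts stability. □

**Property 4** Let $X=\mathscr C$ or $X=\mathscr L$. For generic $g\in X$, all feasible points are stable.

*Proof* For a ball $B$ with rational center and radius, the set $\{g\in X:\mathscr F(g)\cap B\ne\emptyset\}$ is closed, so its boundary is nowhere dense. Let $g$ avoid all these boundaries. Every such ball that meets $\mathscr F(g)$ then meets $\mathscr F(\tilde g)$ for all nearby $\tilde g\in X$. This settles the case $X=\mathscr C$.

For $X=\mathscr L$, suppose that $u\in\mathscr C$ satisfies $\|u-g\|<\varepsilon$ and has no feasible point in such a ball. By approximation, we may take $u$ Lipschitz. For small $\kappa\in(0,\varepsilon)$, the functions

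$$(1-\varepsilon)\operatorname{sign}(g_i)\,(|g_i|-\varepsilon)^++\kappa u_i$$

are 1-Lipschitz, have the signs of the $u_i$, and are within $O(\varepsilon)$ of the $g_i$. This is impossible for small $\varepsilon$. □

### 2.2 The penalty-based algorithm

In Algorithm 2.1, a sample point is credited with satisfying a constraint if one of its neighbors satisfies it. Different neighbors may serve for different constraints. For an equality, this detects a change of sign.

**Algorithm 2.1** Penalty algorithm with neighborhoods

Require: any rule giving $\tau^{(k)}\ge1$ and $\mu^{(k)}>0$ with $\tau^{(k)}\mu^{(k)}\to0$, such as the rule of [6]. For $k=1,2,\dots$:

1. Evaluate $f$ and $g$ at an independent uniform point of $\Omega$, and at any finite number of further points, chosen for example by a metaheuristic. Let $A^{(k)}$ be the set of all points evaluated so far.
2. Set $\rho^{(k)}=\max_{x\in\Omega}\operatorname{dist}(x,A^{(k)})$. For $x\in A^{(k)}$, set
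$$\hat g_i(x)=\min\{g_i(y):y\in A^{(k)},\ \|y-x\|\le2\rho^{(k)}\}.$$
3. Let $x^{(k)}$ minimize over $A^{(k)}$ the function
$$\phi^k(x)=f(x)+\tau^{(k)}\mu^{(k)}\sum_{i=1}^pP\big(\hat g_i(x)/\mu^{(k)}\big). \tag{3}$$

The *ordinal variant* uses only the uniform points. In Step 3 it minimizes $\max_i\hat g_i^+$, breaking ties by the value of $f$.

With probability one, $\rho^{(k)}\to0$. The proofs below are carried out on this event.

### 2.3 Convergence of the penalty algorithm

**Theorem 1** *On every feasible problem, with probability one, all accumulation points of Algorithm 2.1 and of its ordinal variant are feasible.*

*Proof* We have $g_i-\omega_g(2\rho^{(k)})\le\hat g_i\le g_i$ on $A^{(k)}$. Suppose that $\max_ig_i(x^{(k)})\ge4c>0$ for infinitely many $k$. For large such $k$, some $\hat g_i(x^{(k)})$ is at least $2c$. A sample point $z$ nearest to a fixed feasible point has $\hat g_i(z)\le c$ for all $i$. This already contradicts the ordinal rule. For the penalty rule, $\phi^k(x^{(k)})\le\phi^k(z)$ gives

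$$\tau^{(k)}\mu^{(k)}\big[P(2c/\mu^{(k)})-pP(c/\mu^{(k)})\big]\le\max_\Omega f-\min_\Omega f.$$

The left side tends to infinity, since $\mu^{(k)}\to0$ and $\tau^{(k)}\ge1$. □

**Definition 2** ($\eta$-copy) A map $\tilde g\in\mathscr C$ is an *$\eta$-copy* of $g$ if $\|\tilde g-g\|\le\eta$ and there is a continuous injective $\Phi:\Omega\to\Omega$ such that

$$\|\Phi(x)-x\|\le\eta,\qquad\operatorname{sign}\tilde g(x)=\operatorname{sign}g(\Phi(x))\quad\text{for all }x\in\Omega.$$

*Remark 1* If $\mathscr F\cap\operatorname{int}\Omega$ is dense in $\mathscr F\neq\emptyset$, the optimal values of $\eta$-copies tend to $f^*$ as $\eta\to0$. Indeed, $\Phi$ maps $\mathscr F(\tilde g)$ into $\mathscr F$. Conversely, every $x\in\Omega$ with $B(x,\eta)\subset\Omega$ lies in $\Phi(\Omega)$, by Brouwer's theorem applied to $u\mapsto x+u-\Phi(u)$ on that ball.

**Theorem 2** *Let problem (1) be feasible and let $t>f^\sharp$. There is $\eta>0$ such that, on every feasible $\eta$-copy of $g$, Algorithm 2.1 and its ordinal variant satisfy $\limsup_kf(x^{(k)})\le t$ with probability one.*

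*In particular, on $g$ itself, all accumulation points are global minimizers with probability one if $f^\sharp=f^*$. This is the case if some global minimizer is quasinormal or stable, and for all feasible $g$ in a residual subset of $\mathscr C$ or of $\mathscr L$.*

*Proof* If $f^\sharp=f^{\max}$, use Theorem 1 and choose $\eta$ with $\omega_f(\eta)\le t-f^{\max}$. Otherwise we may assume $t<f^{\max}$. Then $S_t$ has no $\delta$-cover for some $\delta>0$. Put $\eta=\delta/2$, run the algorithm on an $\eta$-copy $\tilde g$, and let $\rho=\rho^{(k)}\le\delta/2$. Define the relatively open sets

$$O_i=\Omega\setminus\bigcup\{B(y,\rho):y\in A^{(k)},\ \tilde g_i(y)\le0\}.$$

Each $x\in\Omega$ is within $\rho$ of a sample point $y$, and $\tilde g_i(y)>0$ whenever $x\in O_i$. Thus $\Phi(y)$ is a witness of $x$ for $g$, at distance at most $\delta$. Consequently, some $\bar x\in S_t$ lies in none of the $O_i$.

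A sample point $z$ within $\rho$ of $\bar x$ then has $\hat g_i(z)\le0$ for all $i$. The ordinal rule gives $f(x^{(k)})\le f(z)\le t+\omega_f(\rho)$. The penalty rule gives

$$f(x^{(k)})\le\phi^k(x^{(k)})\le\phi^k(z)\le t+\omega_f(\rho)+p\tau^{(k)}\mu^{(k)}.$$

Letting $k\to\infty$ proves the first claim. The rest follows from Theorem 1 and Properties 1–4, since $g$ is a copy of itself. □

*Remark 2* Knowledge of a modulus of continuity can replace a constraint qualification. If $\omega_g(\rho^{(k)})=O(\mu^{(k)})$, comparison with a sample point nearest to a minimizer gives $\limsup_k f(x^{(k)})\le f^*$. This bound and Theorem 1 remain true with $g$ in place of $\hat g$ in (3). The Lipschitz and $C^\infty$ lower bounds below therefore cannot hold for all algorithms.

## 3 Limits of algorithms with finite inner cycles

**Definition 3** (Algorithm) An *algorithm* draws a random seed and then performs a sequence of actions. Each action either evaluates $g$ at a point of $\Omega$ or outputs the next iterate $x^{(k)}\in\Omega$. It is a Borel function of the seed and of the previous observations. The algorithm may know $f$ completely. It is

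- *admissible* if, for every feasible $g\in\mathscr C$, it outputs infinitely many iterates with probability one and $\max_ig_i^+(x^{(k)})\to0$ in probability;
- *ordinal* if it uses the observed constraint values only through their signs and through comparisons of their absolute values;
- *blind to the sign of $h$*, for an equality constraint $h$, if it uses the values of $h$ only through $|h|$.

No bound is imposed on the number of evaluations between iterates. We write $\mathbf P_g$ for the law of the run on $g$. Probabilities of Borel events of the run are Borel functions of $g$, by Fubini's theorem.

The penalty and the feasibility test of [6] are even functions of $h$. That method is thus blind to the sign of $h$, with any inner solver driven by penalty values. Feasibility rules and stochastic ranking [7,8] are also ordinal when violation is measured by the largest residual.

### 3.1 Algorithms that ignore a sign

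We use two standard facts [18]. A nonmeager Borel subset of a complete metric space is residual in some nonempty open set. The preimage of a meager set under a continuous open map is meager.

**Theorem 3** *Let the format contain an equality $h=0$, and let an admissible algorithm be blind to the sign of $h$. For generic $g\in\mathscr C$, with probability one, every feasible point is an accumulation point of $\{x^{(k)}\}$. If the algorithm is also ordinal, the same holds for generic $g\in\mathscr L$.*

*Proof* Let $X$ be $\mathscr C$ or $\mathscr L$. Write $g=(h,c)$, where $c$ lists the other constraints, with one function for each equality.

*Step 1: reduction.* Fix a set $O$ in a countable base of $\Omega$, and an integer $j\ge2$. Let $G$ be the interior in $X$ of $\{g:\mathscr F(g)\cap O\neq\emptyset\}$, and let

$$E=\{g\in X:\mathbf P_g[x^{(k)}\in O]>1-1/j\text{ for some }k\ge j\}.$$

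It suffices to prove that $G\setminus E$ is meager. Indeed, let $g$ be as in Property 4 and avoid these countably many meager sets. If $O$ meets $\mathscr F(g)$, then $g\in G$. For every $j$, the set $O$ is therefore visited at some time $k\ge j$ with probability above $1-1/j$. Hence it is visited infinitely often with probability one.

Take $g^0=(h^0,c^0)\in G$ with all feasible points stable, and take $\varepsilon\in(0,1)$. Such $g^0$ are dense in $G$, and $E$ is Borel. So it is enough to find an open set in which $E$ is residual and which contains a point within $O(\varepsilon)$ of $g^0$.

*Step 2: problems that are feasible only in $O$.* Choose $a\in\mathscr F(g^0)\cap O$ and $r>0$ such that $B=B(a,2r)\cap\Omega$ lies in $O$ and $|h^0|<\varepsilon$ on $B$. Let $\zeta:\Omega\to[0,1]$ be Lipschitz, equal to one on $B(a,r)$ and to zero outside $B$. Put

$$h^1=\zeta h^0+(1-\zeta)(|h^0|+\varepsilon).$$

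Let $\mathscr U\subset\mathscr C$ be an open ball about $(h^1,c^0)$ of small radius, less than $\varepsilon$. On $B(a,r)$, each $g\in\mathscr U$ agrees with a small perturbation of $g^0$, so it is feasible. Outside $B$ its first component is positive, so $\mathscr F(g)\subset B$.

A *band* is a set $T=\{\alpha<h^0<\beta\}$ with rational $0<\alpha<\beta<\varepsilon$. For maps on $\Omega\setminus T$, let $N_T$ change the sign of the first component on $\{h^0\le\alpha\}$. This operation preserves continuity. Checking separately on $B$ and outside $B$ gives

$$\|N_Tg-g^0\|<4\varepsilon\quad\text{on }\Omega\setminus T,\qquad g\in\mathscr U. \tag{4}$$

Let $H_{k,T}$ be the event that $x^{(k)}$ is produced without an evaluation in $T$ and lies in $O$. Put

$$E_{k,T}=\{g\in\mathscr C:\mathbf P_g[H_{k,T}]>1-1/j\}.$$

For $g\in\mathscr U$, admissibility gives $k\ge j$ with $\mathbf P_g[x^{(k)}\in O]>1-1/j$. Only finitely many evaluations precede $x^{(k)}$. Along a sequence of disjoint bands, the probability that one of these evaluations falls in the band therefore tends to zero. Thus

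$$\mathscr U\subset\bigcup_{k\ge j,\ T}E_{k,T}. \tag{5}$$

*Step 3: the case $X=\mathscr C$.* By (5), some $E_{k,T}$ is nonmeager in $\mathscr U$. Let $R$ denote restriction to $\Omega\setminus T$. It is a continuous linear surjection between Banach spaces, hence open. We have $E_{k,T}=R^{-1}(E')$, where the Borel set $E'$ is defined by the run stopped on entering $T$. Blindness to the sign gives $N_TE'=E'$.

The set $E'$ is nonmeager in $R\mathscr U$, and hence in $N_TR\mathscr U$. It is residual in a nonempty open subset $U$ of the latter. So $E$ is residual in $R^{-1}(U)$. By (4) and Tietze's theorem, this open set contains a map within $4\varepsilon$ of $g^0$.

*Step 4: the case $X=\mathscr L$.* Say that a run has a *tie* if an observed value is zero, or if two observed values, from different points or components, have the same absolute value. For a fixed seed, an ordinal algorithm can evaluate only countably many points over all problems.

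Add to each component of $(h^1,c^0)$ an affine function with small independent uniform coefficients. For each seed, a tie has probability zero. By Fubini's theorem, we can fix the coefficients so that the resulting $g=(h,c)$ lies in $\mathscr U$, the added gradients have norm at most $\varepsilon$, and the run on $g$ has no ties with probability one. Choose $k,T$ with $g\in E_{k,T}$ by (5).

Let $\sigma:\Omega\to[-1,1]$ be Lipschitz, equal to $-1$ on $\{h^0\le\alpha\}$ and to $1$ on $\{h^0\ge\beta\}$. The map $u=(\sigma h,c)$ is Lipschitz and within $4\varepsilon$ of $g^0$. Its first component is locally $(1+\varepsilon)$-Lipschitz wherever its absolute value exceeds $3\varepsilon$, because $|h^0|>\varepsilon$ there. Its other components are $(1+\varepsilon)$-Lipschitz everywhere.

Let $\psi$ be odd, continuous and piecewise linear, with slope $\kappa>0$ on $[-4\varepsilon,4\varepsilon]$ and slope $1/(1+\varepsilon)$ elsewhere. For small $\kappa$, the componentwise composition $\psi\circ u$ lies in $\mathscr L$ and is within $O(\varepsilon)$ of $g^0$.

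On $H_{k,T}$, the runs on $g$, $u$ and $\psi\circ u$ coincide up to $x^{(k)}$. They are determined by finitely many strict inequalities, which survive small uniform perturbations. By Fatou's lemma, $E$ contains a neighborhood of $\psi\circ u$ in $\mathscr L$. □

For example, take $\Omega=[-2,2]^n$ and $f=x_1$. Every $h$ within $1/4$ of $\|x\|-1$ has $f^*\le-3/4$ and $f^{\max}\ge3/4$. For generic such $h$, Algorithm 2.1 converges to the global minimizers, whereas an algorithm covered by Theorem 3 has $\limsup_kf(x^{(k)})\ge3/4$.

### 3.2 Algorithms that use all constraint values

We now show that the bound $f^\sharp$ cannot be improved. The algorithm is shown a temporary problem with no feasible point in $S_t$. Once it has left $S_t$, we restore the original sign pattern without changing the values it has seen. The first lemma keeps it from finding the places where the temporary problem changes sign.

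**Lemma 1** *There are increasing $C^\infty$ homeomorphisms $\theta_e$ of $\mathbb R$, depending continuously on $e\in\{0,1\}^{\mathbb N}$, such that:*

- *$|\theta_e(s)-s|\le1$ for all $s$;*
- *$\theta_e^{-1}(m)=a(e)+m$ for all $m\in\mathbb Z$, where $e\mapsto a(e)$ is injective;*
- *for each $s$, the set $\{\theta_e(s):e\in\{0,1\}^{\mathbb N}\}$ is countable.*

*Proof* Let $I_0=[-1/2,1/2]$. Let $I_j$ be the second or fourth fifth of $I_{j-1}$, according to $e_j$, and let $a(e)$ be the common point of these intervals. Map the left and right endpoints of $I_j$ to $-5^{-j^2}/2$ and $5^{-j^2}/2$, and map $a(e)$ to zero. Interpolate between consecutive endpoints by a fixed strictly increasing $C^\infty$ profile that is flat at both ends. Extend by $\theta_e(s+1)=\theta_e(s)+1$.

On $I_{j-1}\setminus I_j$, the derivative of order $m$ is $O(5^{mj-(j-1)^2})$, so $\theta_e$ is also smooth at $a(e)$. Each value $\theta_e(s)$ is either an integer or determined by $s$ and finitely many digits of $e$. □

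We recall Whitney's theorem that every closed subset of $\mathbb R^n$ is the zero set of a $C^\infty$ function with values in $[0,1]$. Taking a difference of two such functions, each continuous $u$ on a box has the same sign as some smooth $s$ with $|s|\le1$. It can also be uniformly approximated by smooth functions of the same sign. To see this, take a smooth $u'$ within $\varepsilon$ of $u$ and use $\beta(u')+\varepsilon s$, where $\beta$ is odd, smooth, nondecreasing, zero on $[-2\varepsilon,2\varepsilon]$ and within $3\varepsilon$ of the identity.

A point is *regular* for $g$ if $\operatorname{sign}g$ is constant near it. Regular points are dense, since the open sets $\{g_i>0\}$ and $\{g_i<0\}$ have nowhere dense boundaries.

**Lemma 2** *Let $n\ge2$, let $D$ be a compact box containing $\Omega$ in its interior, and let $g$ be $C^\infty$ on $D$. Assume that $S_t$ is removable, with $D$ in place of $\Omega$ in Definition 1. Assume that $g(z_0)\le0$ and $f(z_0)>t$ for some $z_0\in\operatorname{int}\Omega$. Let $K\subset\Omega$ be a compact set of regular points.*

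*For every admissible algorithm, $\eta>0$ and $j\ge1$, there are a homeomorphism $\Psi$ of $D$, a $C^\infty$ map $g'$ on $D$, a compact set $K'$ of regular points of $g'$ with $K\subset K'\subset\Omega$, and $k\ge j$, such that:*

*(a) $\|\Psi-\mathrm{id}\|\le\eta$ and $\operatorname{sign}g'=\operatorname{sign}g\circ\Psi$;*

*(b) $\|g'-g\|\le2\eta$, and $g_i'=g_i$ on $K\cup\{|g_i|\ge\eta\}$;*

*(c) on $g'$, with probability above $1-1/j$, the iterate $x^{(k)}$ is produced by evaluations in $K'$ only and satisfies $f(x^{(k)})>t$.*

*Proof* Decrease $\eta$ so that, at each point of $K$, each $g_i$ is zero or exceeds $\eta$ in absolute value. Choose $r\in(0,\eta]$ such that:

- $\omega_g(r)<\eta/2$ and $2r<\operatorname{dist}(\Omega,\partial D)$;
- $\operatorname{sign}g$ is constant on $B(x,2r)$ for each $x\in K$;
- $B(z_0,r)\subset\Omega\setminus S_t$.

Let $\chi:\mathbb R\to[0,1]$ be even and smooth, zero on $[-\eta/2,\eta/2]$ and one outside $(-\eta,\eta)$. For a function $s$ with $|s|\le1$, define

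$$M_i[s]=\chi(g_i)g_i+(1-\chi(g_i))\,\eta s. \tag{6}$$

This function is within $2\eta$ of $g_i$ and equals $g_i$ on $\{|g_i|\ge\eta\}$. It has the sign of $s$, provided that $s$ has the sign of $g_i$ wherever $|g_i|>\eta/2$.

*Step 1: labels.* Take a $\delta$-cover of $S_t$ with $\delta=r/2$. Choose $\lambda>0$ such that each ball $B(x,\lambda)$ with $x\in S_t$ lies in some $O_i$. Take a lattice $\ell\mathbb Z^n$ whose closed cubes have diameter $d<\min\{\lambda,r\}/10$. Keep the finitely many cubes $Q$ within distance $d$ of $\Omega$, and let $x_Q$ be their centers.

Near a witness of $x_Q$, choose an open ball $W_Q\subset B(x_Q,\delta+d)$ on which $\operatorname{sign}g$ is constant and $g_i>0$ whenever $x_Q\in O_i$. Label $Q$ with this sign vector. Also choose a lattice vertex $z$ within $d$ of $z_0$, and label it with $\operatorname{sign}g(z_0)$. The cubes and the set $\{z\}$ will be called *cells*.

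Let $u_i^-,u_i^+$ be smooth functions with values in $[0,1]$. Choose their zero sets to be the unions of the cells whose $i$th label is nonpositive and nonnegative, respectively. Put $s_i=u_i^--u_i^+$. At a point of the cells, $s_i$ is positive if all cells containing it have positive $i$th label. It is negative if they all have negative $i$th label, and it is zero otherwise.

*Step 2: the temporary problem.* Let $\Theta_e$ apply $s\mapsto\ell\theta_e(s/\ell)$ to each coordinate, so that $\|\Theta_e-\mathrm{id}\|\le d$. Define the smooth functions $q_i^e=M_i[s_i\circ\Theta_e]$.

For $x\in\Omega$, the label of any cell containing $\Theta_e(x)$ is the sign of $g$ at a point within $r$ of $x$. By the choice of $r$ and $\eta$,

$$\operatorname{sign}q^e=\operatorname{sign}s\circ\Theta_e\ \text{ on }\Omega,\qquad q^e=g\ \text{ on }K.$$

The point $\Theta_e^{-1}(z)\in B(z_0,r)$ is feasible for $q^e$. If $x\in S_t$, then $\Theta_e(x)\ne z$, and the centers of all cubes containing $\Theta_e(x)$ lie in $B(x,2d)$. They thus lie in one set $O_i$, and $q_i^e(x)>0$. So $q^e$ is feasible but has no feasible point in $S_t$.

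*Step 3: the run.* Let $\Sigma_e$ be the preimage under $\Theta_e$ of the lattice hyperplanes. Fix a seed. By Lemma 1, each evaluation has only countably many possible answers as $e$ varies. By induction, only countably many points can ever be evaluated. Each point belongs to $\Sigma_e$ for only countably many $e$. Fubini's theorem, with independent fair digits, now gives an $e$ for which the run on $q=q^e$ avoids $\Sigma_e$ with probability one.

By admissibility, $\mathbf P_q[f(x^{(k)})>t]\to1$. We can therefore choose $k\ge j$ and a compact set $L\subset\Omega\setminus\Sigma_e$ such that

$$\mathbf P_q\big[x^{(k)}\text{ uses evaluations in $L$ only, and }f(x^{(k)})>t\big]>1-1/j. \tag{7}$$

*Step 4: restoring the sign pattern.* Each set $\Theta_e^{-1}(Q)$ is a translate of $Q$. Let $c_Q$ be its center and $L_Q$ its intersection with $L$. The set $L_Q$ lies in the interior of this cube, and $\operatorname{sign}q$ equals the label of $Q$ on it.

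We move the centers into the balls $W_Q$, as in the point-moving lemma of Nitecki and Shub [19]. Since $n\ge2$, we can choose $y_Q\in W_Q$ so that no difference $y_Q-y_{Q'}$ with $Q\ne Q'$ is a multiple of $c_Q-c_{Q'}$. The moving points $c_Q+s(y_Q-c_Q)$, $0\le s\le1$, then never collide. Extend their velocities by bump functions supported in disjoint moving balls of radius at most $d$. The time-one flow $\Gamma$ sends each $c_Q$ to $y_Q$ and moves no point by more than $\delta+2d$.

In each translated cube, take a radial homeomorphism that fixes the boundary and pushes $L_Q$ into $\Gamma^{-1}(W_Q)$. Let $\Psi$ be these maps followed by $\Gamma$. Then $\Psi$ is a homeomorphism of $D$ with

$$\|\Psi-\mathrm{id}\|\le\delta+3d<r,\qquad\Psi(L_Q)\subset W_Q.$$

Hence the points of $K'=K\cup L$ are regular for $g\circ\Psi$, and $\operatorname{sign}g\circ\Psi=\operatorname{sign}q$ on $K'$.

Choose a smooth $s_i'$ with $|s_i'|\le1$ and the sign of $g_i\circ\Psi$. The compact set $K'\cap\{q_i\ne0\}$ lies in the open set $\{s_i'\cdot(s_i\circ\Theta_e)>0\}$. Interpolating with a smooth cutoff supported in that open set, we may arrange that $s_i'=s_i\circ\Theta_e$ on $K'$.

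Put $g_i'=M_i[s_i']$. Then $g'=q$ on $K'$. Claims (a) and (b) follow from the properties of (6) and from $\omega_g(r)<\eta/2$. Claim (c) follows from (7). □

**Theorem 4** *Let $n\ge2$, and let $\mathscr F\cap\operatorname{int}\Omega$ be dense in $\mathscr F\ne\emptyset$. For every admissible algorithm, $t<f^\sharp$ and $\eta>0$, there is a feasible $\eta$-copy of $g$ on which, with probability one, $f(x^{(k)})>t$ for infinitely many $k$. If the algorithm is ordinal, the copy can be chosen of class $C^\infty$.*

*Proof* Choose $t'\in(t,f^\sharp)$ and $z^*\in\mathscr F\cap\operatorname{int}\Omega$ with $f(z^*)>t'$. Decrease $\eta$ so that $\omega_f(\eta)\le t'-t$ and $\eta<\operatorname{dist}(z^*,\partial\Omega)$.

Let $D$ be a slightly enlarged concentric copy of $\Omega$, and let $\Phi_0:D\to\Omega$ be the homothety between them. We can arrange that $\|\Phi_0-\mathrm{id}\|\le\eta/4$, and choose a smooth $g^0$ on $D$ that has the sign of $g\circ\Phi_0$ and is within $\eta/4$ of $g$ on $\Omega$. Put $K_0=\emptyset$.

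For $j=1,2,\dots$, apply Lemma 2 to $g^{j-1}$ and $K_{j-1}$, with tolerances $\eta_j$ satisfying $\sum_j\eta_j\le\eta/8$. Call the results $\Psi_j,g^j,K_j,k_j$, and set $\Phi_j=\Phi_{j-1}\circ\Psi_j$. Then

$$\operatorname{sign}g^j=\operatorname{sign}g\circ\Phi_j,\qquad\|\Phi_j-\mathrm{id}\|\le\eta/2.$$

The hypotheses of the lemma hold at every stage. First, $\Phi_j(S_t)\subset S_{t'}$, and covers of $S_{t'}$ pull back, with their witnesses, under the uniformly continuous map $\Phi_j^{-1}$. Second, $\Phi_j^{-1}(z^*)$ serves as $z_0$.

We impose two more conditions on the tolerances. The first is $\omega_{\Phi_{j-1}}(\eta_j)\le2^{-j}$. Since also $\|\Phi_j^{-1}-\Phi_{j-1}^{-1}\|\le\eta_j$, the maps $\Phi_j$ and their inverses converge uniformly. The limit $\Phi:D\to\Omega$ is a homeomorphism.

For the second condition, note that $w^j=g^j\circ\Phi_j^{-1}$ has the sign of $g$, and that

$$\|w^j-w^{j-1}\|\le2\eta_j+\omega_{g^{j-1}}(\eta_j).$$

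For $l\ge1$, choose $m_l>0$ such that $|w_i^l|\ge m_l$ on $\{|g_i|\ge1/l\}$ for all $i$. Require the last displayed bound to be at most $2^{-j}m_l$ for all $1\le l<j$. Then $\lim_jw^j$ also has the sign of $g$.

It follows that $\tilde g=\lim_jg^j$ has the sign of $g\circ\Phi$. On $\Omega$, it is an $(\eta/2)$-copy of $g$ with the feasible point $\Phi^{-1}(z^*)$. It equals $g^j$ on $K_j$, so Lemma 2(c) gives

$$\mathbf P_{\tilde g}[f(x^{(k_j)})>t]>1-1/j,\qquad k_j\ge j.$$

This proves the first claim.

By Lemma 2(b), the sequence $g_i^j$ is eventually constant near every point where $\tilde g_i\ne0$. Thus $\tilde g_i$ is smooth outside its zero set. Let $\beta_0$ be odd, smooth, nondecreasing, zero near the origin and within $\eta/4$ of the identity. For $m\ge1$, let $\beta_m$ be odd, smooth, bounded, zero on $[-1/m,1/m]$ and strictly increasing on $[1/m,\infty)$. Every composition $\beta_m\circ\tilde g_i$ is smooth.

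Choose $\varepsilon_m>0$ with $\varepsilon_m\|\beta_m\circ\tilde g_i\|_{C^m}\le2^{-m}$ for all $i$, and with $\sum_m\varepsilon_m\sup|\beta_m|\le\eta/4$. Then $\psi=\beta_0+\sum_{m\ge1}\varepsilon_m\beta_m$ is odd and strictly increasing, and $\psi\circ\tilde g$ is a $C^\infty$ $\eta$-copy of $g$. An ordinal algorithm has the same run on $\psi\circ\tilde g$ as on $\tilde g$. □

The proof uses admissibility only on $C^\infty$ constraints.

## 4 Comparison with penalty-based algorithms

For a given problem, say that a class of algorithms *guarantees* $t$ if there are $\eta>0$ and an admissible algorithm in the class with $\limsup_kf(x^{(k)})\le t$, with probability one, on every feasible $\eta$-copy of $g$. The algorithm may be designed for $f$ and $g$. The *value* of the class is the infimum of the numbers it guarantees.

**Theorem 5** *Let $n\ge2$, and let $\mathscr F\cap\operatorname{int}\Omega$ be dense in $\mathscr F\ne\emptyset$.*

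*(a) The class of all algorithms and the class of ordinal algorithms both have value $f^\sharp$. For ordinal algorithms, this remains true if only $C^\infty$ copies are considered.*

*(b) The algorithms that observe only $v=\sum_ig_i^+$ have value $\inf_{\operatorname{int}\mathscr F}f$ if $\mathscr F$ has interior points, and $f^{\max}$ otherwise.*

*(c) If an equality constraint $h$ has a nowhere dense zero set, the algorithms blind to the sign of $h$ have value $f^{\max}$.*

*(d) If $\mathscr F$ has at least two points, the value in (a) equals $f^*$ for every continuous objective if and only if every feasible point is essential.*

*Proof* Part (a) follows from Theorems 1, 2 and 4.

For (b), the stated number is the covering value of the single constraint $v\le0$, by Property 1. The total violation of an $\eta$-copy of $g$ is a $p\eta$-copy of $v$. Applying Algorithm 2.1 to this constraint gives the upper bound.

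For the lower bound, an admissible algorithm in the class yields one for a single constraint $u\le0$, by supplying $u^+$ as the total violation. Theorem 4 gives a bad $\eta$-copy $u$ of $v$, with a map $\Phi$. At the infeasible points of $g\circ\Phi$, multiply the equality residuals and the positive inequality values by $u/(v\circ\Phi)$. The modified values are bounded by $u$, so the resulting map is continuous. It has the signs of $g\circ\Phi$ and total violation $u$. Its distance from $g$ is at most $\eta+\omega_v(\eta)+\omega_g(\eta)$, which tends to zero with $\eta$.

For (c), replace the pair $(h,-h)$ by the single constraint $|h|\le0$. Taking $\Omega$ as the open set for this constraint, and empty sets for the others, shows that the new covering value is $f^{\max}$. We then argue as in (b). A component $u$ that copies $|h|$ is lifted to the continuous function $u\operatorname{sign}(h\circ\Phi)$.

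In (d), sufficiency is Property 1. If $x^*\in\mathscr F$ is not essential, the objective $f(x)=\|x-x^*\|$ has $f^\sharp>0=f^*$. □

Part (d) parallels the theorem of Gould and Tolle [20], which identifies the weakest qualification that yields multipliers for every objective.

Table 1 gives three examples. The entries follow from Theorem 5 and Properties 1 and 2. In the first row, the minimizer is quasinormal. The second row has the same feasible set, but its constraint never changes sign. In the third, the Mangasarian–Fromovitz condition fails at every feasible point, yet the minimizer $(0,1)$ is quasinormal.

**Table 1** Values for $f=x_1$ on $\Omega=[-2,2]^2$

| Constraints | $f^*$ | All constraint values | Total violation only |
|---|---|---|---|
| $x_1^2+x_2^2=1$ | $-1$ | $-1$ | $1$ |
| $(x_1^2+x_2^2-1)^2\le0$ | $-1$ | $1$ | $1$ |
| $x_1\ge0,\ x_2\ge0,\ x_1x_2=0$ | $0$ | $0$ | $2$ |

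## 5 Conclusions

When inner cycles are finite, an admissible algorithm that discards the sign of an equality residual accumulates at all feasible points of a generic continuous problem. Taking constraint minima over neighboring sample points restores convergence on generic problems and under quasinormality. Under the assumptions of Theorem 4, the resulting bound $f^\sharp$ is the best that any admissible algorithm can guarantee on nearby copies of a problem.

The results are asymptotic, and genericity is meant in the sense of Baire. Theorem 3 concerns exact equalities and does not apply to a fixed relaxation $|h|\le\upsilon$ with $\upsilon>0$. We have not determined the exact value for $n=1$, or when a relatively open part of the feasible set lies in the boundary of the box. The numerical performance of Algorithm 2.1 has not been studied.
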